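# Deciding the Correctness of Pubsub Protocols with Bounded Link Traffic and a Uniform Publisher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Manolios proved that Floodsub refines a broadcast specification, after extending that specification with a step that may deliver a message to any set of peers. We give an algorithm for a stronger question: does a protocol deliver to the right peers on every finite topic-connected overlay, under every schedule? It applies to protocols with anonymous finite-state peers that handle messages independently and use each link at most $k$ times per message, churn included. The publisher must be *uniform*, meaning that it changes state only in steps that act on all its links. Network size, degrees and the number of steps of a peer are unbounded. The problem is Ackermann-complete, and without uniformity it is undecidable. For static networks it coincides with refinement of the unextended specification under the commitment map. The proof rests on a completeness theorem for local reasoning: counting and ranking arguments together account for every failure to glue histories of individual peers into a finite execution.

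## 1 Introduction

A peer-to-peer publish/subscribe (*pubsub*) protocol must carry each message from its publisher to the subscribers of its topic, over an overlay that nobody designed and that changes while the message travels. Floodsub has every peer pass a new message to its subscribing neighbors. Gossipsub [2] saves bandwidth by adding meshes, announcements and requests.

Kumar and Manolios [1] modeled Floodsub as a transition system, Floodnet, and proved by well-founded simulation [3] that it refines a specification, Broadcastnet. Their ACL2s development has about ten thousand lines. To accommodate churn, Broadcastnet includes a transition `broadcast-partial` with an arbitrary set of recipients, so the refinement does not promise that subscribers receive anything. They leave delivery in static networks, and the protocols between Floodsub and Gossipsub, to future work. They also regard reasoning about all such networks as beyond decidable logics.

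Must each of these protocols be verified by hand? Verification of finite-state peers on arbitrary graphs is undecidable in general [4]. Dissemination protocols, however, are designed so that one publication causes only a bounded amount of traffic on each connection. We show that this property makes delivery decidable, provided that the publisher treats its neighbors uniformly, as it does when it floods.

The difficulty is that a lost message is a global phenomenon. A run in which some peer reaches an error state can be unfolded into a run on a finite tree [5]. A run that loses a message must end with *every* peer having nothing left to do, and truncating the unfolding destroys that property. We must instead close cycles in the overlay, give every peer exactly the neighbors that its history requires, and avoid creating a cycle of causality.

This paper has three results. The first two concern anonymous finite-state peers that handle messages independently.

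1. With bounded link traffic and a uniform publisher, correctness over all finite overlays is decidable and Ackermann-complete. A proposed traffic bound can itself be checked. For static networks, this decides refinement of Broadcastnet without `broadcast-partial` under the commitment map.
2. If the publisher may single out one neighbor, correctness is undecidable, even for static networks with a fixed traffic bound.
3. Counting and ranking arguments determine exactly which link histories occur in finite executions. This holds for any set of peer histories over finitely many link histories, with no finite-state assumption on peers.

**Paper Outline.** Section 2 defines protocols and models Floodsub. Section 3 defines correctness and states the theorems, which Section 4 proves. Section 5 covers related work, and Section 6 lists the remaining questions.

## 2 Model Descriptions

We model the life of a single message. Its publisher is the *origin*, and the other peers are *relays*. A system with many messages runs one independent instance per message.

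### 2.1 Protocols

A *protocol* has the following components.

- A finite set $Q$ of peer states, divided into origin states and relay states.
- A finite set $L$ of link states, with an involution $\lambda\mapsto\bar\lambda$ that gives the state as seen from the other end.
- A set $\mathit{Init}\subseteq Q\times L$.
- *Link rules* $(q,\lambda)\to(q',\lambda')$ and *sweep rules* $(q,\varphi,q')$, where $\varphi$ is a partial function on $L$. In each rule, $q$ and $q'$ are both origin states or both relay states. Each rule is declared to be a *protocol rule* or an *environment rule*.
- Sets $\mathit{Seen},\mathit{Must},\mathit{May}\subseteq Q$, and a set $\mathit{Stable}\subseteq L$ closed under the involution.

An *overlay* is a finite simple graph without isolated vertices, one of whose vertices is the origin. A *configuration* gives each peer $u$ a state $q(u)$ of the appropriate kind, and each ordered pair of neighbors a link state $\lambda(u,v)$, with $\lambda(v,u)=\overline{\lambda(u,v)}$. It is *initial* if $(q(u),\lambda(u,v))\in\mathit{Init}$ for all neighbors $u,v$.

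A peer $u$ in state $q$ can take two kinds of step.

- In a *link step*, it applies a link rule to one neighbor $v$ with $\lambda(u,v)=\lambda$. It moves to $q'$ and sets $\lambda(u,v)$ to $\lambda'$. This step *touches* that link.
- In a *sweep*, it applies a sweep rule whose function $\varphi$ is defined on $\lambda(u,v)$ for every neighbor $v$. It moves to $q'$ and applies $\varphi$ to all these states at once. This step touches all links of $u$.

A *run* is a finite sequence of steps from an initial configuration. A configuration is *quiescent* if no protocol rule is enabled. Environment rules describe churn and are never obliged to fire. The overlay contains every peer and connection that exists during the life of the message, and current presence is recorded in the states.

We use two restrictions.

- A *$k$-run* touches each link at most $k$ times. A protocol is **$k$-bounded** if all its runs, on all overlays, are $k$-runs.
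- A protocol has a **uniform origin** if $q'=q$ in every link rule for an origin state.

A relay may still change state an unbounded number of times, since its degree is unbounded.

### 2.2 Floodsub and Its Relatives

For Floodsub, a peer state records whether the peer is yet to join, present or gone, whether it subscribes, and whether it is `fresh`, `pending` or `done` with the message. A link state records the presence and subscription of both ends, and the copies in transit. The origin starts `pending`, the relays start `fresh`, and no copy is in transit. The rules are as follows.

```
receive       protocol link rule
              Remove an incoming copy. If fresh, become pending.
forward       protocol sweep
              If pending, become done and put a copy on each link
              whose far end is present and subscribed.
join, leave,  environment sweeps
subscribe,    Update the peer's own entry on each link. A peer leaves
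unsubscribe   only if it is not pending and has no incoming copy.
```

We treat a returning peer as a new vertex, and allow each peer at most $b$ subscription changes per message. Each end then touches a link at most $b+4$ times, although the total amount of churn is unbounded. The origin is uniform because it is never `fresh`. This model follows Floodnet, except that receiving is a separate step and any pending peer may forward next.

Link states can also hold bounded FIFO buffers, mesh membership, announcements, requests and acknowledgements. A relay can omit the sender, announce the message to a fixed number of neighbors, or ask its neighbors one at a time until one answers. The framework can therefore express Gossipsub-style forwarding over a given mesh, with flood publishing at the origin. It does not express state shared between messages, such as peer scores, or comparisons of peer identifiers.

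## 3 Correctness and the Decidability Theorem

The set $\mathit{Seen}$ marks peers that have accepted the message, $\mathit{Must}$ those entitled to it, and $\mathit{May}$ those allowed to have it. In the Floodsub model, all three contain the origin states. A relay is in $\mathit{Seen}$ if it is `done`. It is in $\mathit{Must}$ if it has been present and subscribed throughout, and in $\mathit{May}$ if it has been so at some time. Two history bits record these facts. All its link states are stable.

A configuration is *topic-connected* if every peer in $\mathit{Must}$ is joined to the origin by a path of stable links whose inner vertices are in $\mathit{Must}$.

**Definition.** A protocol is *correct* if the following holds on every overlay, in every reachable configuration that is quiescent and topic-connected: each peer in $\mathit{Must}$ is in $\mathit{Seen}$, and each peer in $\mathit{Seen}$ is in $\mathit{May}$.

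To relate this to refinement, call a protocol *static* if it has no environment rules, $\mathit{Stable}=L$, $\mathit{Must}=\mathit{May}$, no rule changes membership in $\mathit{Must}$, and all origin states are in $\mathit{Must}\cap\mathit{Seen}$.

A *static network* fixes a graph without isolated vertices, and the publishers and subscribers of each topic. Each publisher, together with the subscribers of its topic, must induce a connected subgraph. A step either advances one instance of the protocol or publishes a new message. Publishing starts an instance in an initial configuration whose $\mathit{Must}$ peers are the publisher and the subscribers. Following [1], the *commitment map* sends a network state to the Broadcastnet state in which a peer has seen a message exactly when that instance is quiescent and the peer is in $\mathit{Seen}$.

**Proposition 1.** *A static $k$-bounded protocol is correct if and only if, in every static network, the commitment map sends each step to a `skip` or `broadcast` step of Broadcastnet. On a graph with $e$ links, each instance takes at most $ke$ steps.*

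*Proof.* The image changes only when an instance becomes quiescent, after which that instance cannot move. The change adds a new message at the peers in $\mathit{Seen}$, which include the origin, so it is not a `skip`. It is a `broadcast` exactly when those peers are the origin and the subscribers. Thus correctness implies the refinement. Conversely, a run violating correctness is a run of a static network with one topic and one message. The bound holds because every step touches a link. ∎

**Theorem 2 (Decidability).** *Given a protocol with a uniform origin and an integer $k$, one can decide whether the protocol is $k$-bounded and, if so, whether it is correct. Deciding whether both hold is Ackermann-complete under primitive recursive reductions. Hardness holds already for static 6-bounded protocols.*

**Theorem 3 (Uniformity is needed).** *Without uniformity, correctness is undecidable for static 14-bounded protocols whose origin has two states and takes at most one step.*

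Two examples show what a decision procedure must detect. First, suppose that a peer acknowledges duplicates at once, but acknowledges its first copy only after its own copies are acknowledged. A peer waiting forever for a neighbor has a legal local history, and such histories can be placed around a cycle so that they agree on every link. Yet no run produces them, since each peer would have received the message later than its predecessor. This is a *ranking* obstruction.

Second, a history with one incoming and two outgoing links of some kind fits on an infinite tree. It fits in no finite graph unless other histories absorb the surplus. This is a *counting* obstruction.

Our next theorem says that there are no other obstructions. We state it without reference to protocols.

Fix a finite set of *types*. Each type $h$ has a number $|h|\ge1$ of events. A *timed link* $\tau$ is a type $h$ together with rational times $t_1<\dots<t_{|h|}$. It has two *ends*, $(\tau,+1)$ and $(\tau,-1)$. A *view* is a finite set of ends whose sets of times are pairwise disjoint. It represents the history of one peer.

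An *automorphism* is an increasing bijection of $\mathbb Q$. Automorphisms act on timed links and views, and the images of a view are its *copies*. Fix any set of *admissible* views that is closed under taking copies.

A *gluing* is a finite multiset of admissible views in which each timed link occurs equally often with both signs. A type is *realizable* if it occurs in a gluing.

Let $H$ be a set of types. A view is *$H$-balanced* if it belongs to a finite multiset of admissible views, using only types in $H$, in which each *type* occurs equally often with both signs. Balance ignores times.

A *candidate* for $H$ consists of:

- a total preorder $\preceq$ on the timed links with types in $H$, invariant under automorphisms;
- a nonempty set $D\subseteq H$ whose timed links form an upward closed set;
- a sign $\sigma_h$ for each $h\in D$.

A candidate is a *rank* if every $H$-balanced view containing an end $(\tau,\sigma_h)$, where $\tau$ has type $h\in D$, also contains an end of some $\tau'\succ\tau$.

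There are only finitely many candidates. Indeed, whether $\tau\preceq\tau'$ depends only on the two types and the relative order of their times.

**Theorem 4 (Local reasoning is complete).**

*(a) If $H$ contains all realizable types and $(\preceq,D,\sigma)$ is a rank for $H$, then no type in $D$ is realizable.*

*(b) If there is no rank for $H$, then every type in $H$ is realizable.*

*Consequently, starting from all types and repeatedly deleting the set $D$ of a rank leaves exactly the realizable types.*

## 4 Proof Organization

The proof has four stages.

- **Gluing views:** we prove Theorem 4.
- **From runs to views:** we express incorrectness as realizability. Uniformity is used here.
- **Checking ranks:** we reduce the remaining questions to reachability in counter systems.
- **Lower bounds:** we prove hardness and Theorem 3.

### 4.1 Gluing Views

For part (a), consider a gluing that uses a type in $D$. All its views are $H$-balanced. Choose a $\preceq$-maximal timed link $\tau$ in it. Its type $h$ lies in $D$, and both its ends occur. The view containing $(\tau,\sigma_h)$ then contains a greater link, a contradiction.

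For part (b), we use the following theorem.

**Pestov's theorem [6].** *Every continuous action of the automorphism group of $(\mathbb Q,<)$ on a nonempty compact Hausdorff space has a fixed point.* Here the pointwise stabilizers of finite sets form a neighborhood basis of the identity.

Suppose that $H$ has no rank. Every $h\in H$ occurs in an $H$-balanced view, since otherwise $D=\{h\}$, placed above all other types, would give a rank vacuously. It therefore suffices to show that every $H$-balanced view $v_0$ belongs to a gluing. Suppose that $v_0$ does not.

For each candidate, choose an $H$-balanced view witnessing that it is not a rank. For each of these views and for $v_0$, choose a multiset witnessing its balance, and add these multisets. We obtain a finite set $\mathcal F$ of views with integer multiplicities $x_v\ge1$, in which every type occurs equally often with both signs.

Let $\ell=\max_{h\in H}|h|$. Choose $m\ge2\ell$ such that each view in $\mathcal F$ uses at most $m$ times. Each such view has at most $m$ ends. From now on, all types are in $H$.

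**Step 1: an invariant potential.** Let $V$ be the rational vector space with the timed links as a basis, and put
$$\partial v=\sum_{(\tau,\sigma)\in v}\sigma\tau .$$
Consider the functions $s:V\to\{-1,0,1\}$ with the following properties.

- We have $s(-w)=-s(w)$, and the set $\{w:s(w)\ge0\}$ is closed under addition and positive rational scaling.
- We have $s(\partial v)\ge0$ for every copy $v$ of a member of $\mathcal F$, and $s(\partial v)=1$ for every copy $v$ of $v_0$.

They form a closed subset of the compact space $\{-1,0,1\}^V$.

To see that this subset is nonempty, take a finite set $E$ of copies of members of $\mathcal F$. If $u\in E$ is a copy of $v_0$, then $-\partial u$ is not a nonnegative rational combination of the vectors $\partial v$, $v\in E$. Otherwise, clearing denominators and applying an automorphism would give a gluing containing $v_0$. By Farkas' lemma, some linear functional is nonnegative on all these vectors and positive on $\partial u$. Sum these functionals over all such $u$. The sign of the sum satisfies the first property, and the second for the views in $E$. Compactness gives a function satisfying both in full.

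Automorphisms act continuously on this subset, since each vector involves finitely many times. By Pestov's theorem we may choose $s$ invariant.

The quotient $W=V/\{w:s(w)=0\}$ is a linearly ordered rational vector space. Let $f:V\to W$ be the quotient map. Then
$$f(\partial v)\ge0\ \text{ for all copies $v$ of members of }\mathcal F,\qquad f(\partial v_0)>0. \tag{1}$$
Each automorphism induces an order-preserving linear bijection of $W$. Hence it preserves all inequalities formed from values of $f$ using linear combinations, absolute values and maxima. We call this *invariance*.

**Step 2: the potential grows rapidly in one direction.** For an $m$-element set $A\subset\mathbb Q$, define
$$\operatorname{osc}(A)=\max\{|f(\tau)-f(\tau')|:\tau,\tau'\text{ have the same type and times in }A\}.$$
If this is zero for one $A$, it is zero for all $A$. Then $f$ is constant on each type, because $m\ge2\ell$. Balance gives $\sum_v x_vf(\partial v)=0$, contradicting (1). So $\operatorname{osc}$ is always positive.

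Write $A<B$ when $A$ lies entirely to the left of $B$. By invariance, $\operatorname{osc}(A)$ and $\operatorname{osc}(B)$ compare in the same way for all $A<B$. We assume that $\operatorname{osc}(A)\le\operatorname{osc}(B)$. In the other case, exchange left and right in the rest of the proof. We claim that
$$\operatorname{osc}(B)>N\operatorname{osc}(A)\qquad\text{for all }A<B\text{ and all integers }N\ge1. \tag{2}$$

Suppose that (2) fails for some $N$. By invariance, it fails for all pairs $A<B$. For arbitrary $m$-element sets $A,A'$, choosing $B$ to the right of both gives
$$\operatorname{osc}(A')\le\operatorname{osc}(B)\le N\operatorname{osc}(A).$$
Fix $A$ and put $\delta=\operatorname{osc}(A)$. Any two values of $f$ on one type differ by at most $N\delta$, so these values are covered by $4N^2$ intervals of length $\delta/(2N)$. Color each timed link by an interval containing its value. Ramsey's theorem, applied once for each type, gives an $m$-element set $A'$ with $\operatorname{osc}(A')\le\delta/(2N)$. But then $\delta\le N\operatorname{osc}(A')\le\delta/2$, which is impossible. This proves (2).

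**Step 3: removing the constant part.** Fix an $m$-element set $R$ and put $\varepsilon=\operatorname{osc}(R)$. Let $r_h$ be the timed link of type $h$ on the first $|h|$ elements of $R$. For $\tau$ of type $h$, put $g(\tau)=f(\tau)-f(r_h)$. Then
$$f(\partial v)=c(v)+\sum_{(\tau,\sigma)\in v}\sigma g(\tau),\qquad\text{where }\ c(v)=\sum_{(\tau,\sigma)\in v}\sigma f(r_{\operatorname{type}(\tau)}). \tag{3}$$
The value $c(v)$ is the same for all copies of $v$, and balance gives $\sum_v x_vc(v)=0$.

Each $v\in\mathcal F$ has a copy with times in $R$, on whose links $|g|\le\varepsilon$. By (1) and (3), $c(v)\ge-m\varepsilon$. Together with $\sum_v x_vc(v)=0$, this yields
$$c(v)\le K\varepsilon\quad\text{for }v\in\mathcal F,\qquad\text{where }K=\max\Big(m\sum_{w\in\mathcal F} x_w,\ 2m^{2\ell}\Big). \tag{4}$$

**Step 4: a candidate.** Let $I$ be the set of rationals greater than $\max R$. Any two timed links of the same type in $I$ are related by an automorphism fixing $R$. Hence, on $I$, both the sign of $g(\tau)$ and the truth of $|g(\tau)|>K\varepsilon$ depend only on the type of $\tau$.

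Let $D$ be the set of types for which $|g(\tau)|>K\varepsilon$ on $I$. It is nonempty, because by (2) an $m$-element subset of $I$ has oscillation greater than $2K\varepsilon$. For $h\in D$, let $\sigma_h$ be opposite to the sign of $g$ on that type. On timed links in $I$, define
$$\tau\preceq\tau'\iff|g(\tau)|\le|g(\tau')|.$$
This preorder is invariant under automorphisms of $I$, and the links with types in $D$ are upward closed. Since $I$ is order-isomorphic to $\mathbb Q$, we have defined a candidate.

**Step 5: a small change of time has a large effect.** A *move* changes one time of a timed link in $I$, keeping the times increasing and in $I$. We claim that for each $h\in D$, some move multiplies $|g|$ by more than $m$.

Any two links of type $h$ in $I$ are connected by at most $2\ell$ moves: shift the times far to the right, last first, and then to their targets, first first. So if the claim fails, then
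$$|g(\tau')|\le m^{2\ell}|g(\tau)|$$
for all $\tau,\tau'$ of type $h$ in $I$.

Choose $\tau$, an $m$-element set $R'$, and $\tau'$ so that $R<\tau<R'<\tau'$. Let $r'_h$ be the link of type $h$ on the first $|h|$ elements of $R'$. An automorphism takes $(R,\tau)$ to $(R',\tau')$, so
$$|f(\tau')-f(r'_h)|>K\operatorname{osc}(R').$$
The times of $r_h$ and $\tau$ fit in an $m$-element set to the left of $R'$, so $\operatorname{osc}(R')\ge|g(\tau)|$. Therefore
$$K|g(\tau)|<|g(\tau')-g(r'_h)|\le2m^{2\ell}|g(\tau)|,$$
contradicting the choice of $K$. This proves the claim.

By invariance, every move of the same event in the same direction also multiplies $|g|$ by more than $m$, however short the move is.

**Step 6: the contradiction.** The set $\mathcal F$ contains a view witnessing that the candidate of Step 4 is not a rank. Take a copy $v$ of it in $I$. It contains an end $(\tau,\sigma_h)$, with $\tau$ of type $h\in D$, and all its links $\tau'$ satisfy $|g(\tau')|\le|g(\tau)|$.

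Apply the move of Step 5 to $\tau$, over a distance so short that no other time of $v$ is reached. The result $v'$ is a copy of $v$. Its other links are unchanged, because the ends of a view have disjoint sets of times. By (3) and (4),
$$f(\partial v')<K\varepsilon-m|g(\tau)|+(m-1)|g(\tau)|<0 .$$
This contradicts (1) and proves Theorem 4. ∎

### 4.2 From Runs to Views

Fix a protocol with a uniform origin, and fix $k$. Two features need care. A sweep touches many links at once, so we divide it into lock and unlock events. A gluing may contain many origins, so we use epochs to merge them into one.

The *role* of a peer in a $k$-run consists of its initial state, the list of its at most $k$ sweep rules, and its final state. Fix a role $\rho_0$ for the origin. By uniformity, we may require that its sweep rules lead from its initial state to its final state. In a run, the origin's $j$-th sweep has *epoch* $2j-1$. Any other step has epoch $2j$, where $j$ is the number of earlier sweeps of the origin.

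A type consists of the following data, subject to the stated conditions.

- **(T1)** A role for each end. These are two relay roles, or one relay role and $\rho_0$.
- **(T2)** An initial link state, allowed by $\mathit{Init}$ at both ends, and a sequence of at most $k$ steps that can be applied to it in turn. Each step specifies an end, a rule and an epoch. Epochs are nondecreasing and at most twice the number of sweeps in $\rho_0$. The sweeps of each end are exactly those listed in its role. The origin's $j$-th sweep has epoch $2j-1$, and all other epochs are even. A link step of the origin in epoch $2j$ uses its state after $j$ sweeps.
- **(T3)** At neither end do the final peer state and final link state enable a protocol link rule.
- **(T4)** Optionally, a *mark* naming one end as the *child*. A marked link finishes in $\mathit{Stable}$, its child is a relay finishing in $\mathit{Must}$, and its other end is the origin or finishes in $\mathit{Must}$.

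The events of a type follow its steps. A link step gives one event, and a sweep gives two consecutive events, a *lock* and an *unlock*. Every type ends with one additional *tree event*.

A view is admissible if it is nonempty, all its ends have the same role $\rho$, and the following conditions hold. Conditions (V2)–(V4) apply only to relay roles.

- **(V1)** For every protocol sweep rule $(q,\varphi,q')$ with $q$ the final state of $\rho$, some link of the view finishes outside the domain of $\varphi$.
- **(V2)** In time order, the events of the peer's own steps divide into blocks. A block is either one link step, or all locks of its $j$-th sweep followed by all unlocks of that sweep. Each block has a single epoch, and these epochs are nondecreasing. The rules of the blocks lead from the initial state of $\rho$ to its final state.
- **(V3)** At most one link has $\rho_0$ at its far end.
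- **(V4)** If $\rho$ finishes in $\mathit{Must}$, the peer is the child of exactly one link. The tree event of that link precedes those of its other marked links.

A state is *bad* if it lies in $(\mathit{Must}\setminus\mathit{Seen})\cup(\mathit{Seen}\setminus\mathit{May})$. A type is bad if one of its roles finishes in a bad state.

**Lemma 5.** *The following are equivalent.*

1. *Some $k$-run with origin role $\rho_0$ ends in a quiescent, topic-connected configuration containing a bad state.*
2. *Some bad type is realizable, and some type containing the role $\rho_0$ is realizable.*

*Proof.* Given such a run, number its steps $1,2,\dots$, and give each link step its number as its time. For a sweep numbered $t$, choose distinct lock times in $(t-\frac13,t)$ and distinct unlock times in $(t,t+\frac13)$.

Choose a tree of stable links, rooted at the origin, that spans the origin and the $\mathit{Must}$ peers of the final configuration. Mark its links. Give all tree events distinct times after the run, ordering the marked links by depth. Finally, assign opposite signs to the ends of each link. The peers' views are admissible and form a gluing containing both required types.

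Conversely, add gluings for the two types. For each timed link, pair its positive occurrences with its negative ones. This gives a multigraph whose vertices are the views. It has no loops, since the ends of a view have disjoint nonempty sets of times.

To remove parallel edges, order the vertices and number the edges $1,\dots,e$. Replace each vertex $u$ by vertices $(u,z)$, $z\in\mathbb Z/e\mathbb Z$. Replace edge $i$, joining $u<v$, by the edges joining $(u,z)$ to $(v,z+i)$. The new graph is simple, and $(u,z)$ has the same view as $u$. Now identify all vertices with role $\rho_0$. By (T1) and (V3), the result is an overlay.

Give each link step the time of its event. Give each relay sweep a time between its last lock and first unlock. On every link of that relay, this time lies between the corresponding lock and unlock. Treat the $j$-th sweep of the merged origin as a single step, the only one of epoch $2j-1$. Execute all steps in order of epoch and, within an epoch, in order of time, breaking ties arbitrarily.

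By (T2), each link undergoes its steps in the order recorded in its type. By (V2), each relay takes its steps in the order of its blocks. The origin takes each link step in the required state, by (T2) and uniformity. By induction, every step is enabled when it is executed, and all final states are as recorded.

The final configuration is quiescent by (T3) and (V1). Merging the origins preserves (V1), since it only adds links. From any $\mathit{Must}$ relay, repeatedly follow the marked link of which the current peer is the child. By (T4) and (V4), these links are stable and their tree times strictly decrease. The path can stop only at the origin. The configuration is therefore topic-connected, and it contains a bad state. ∎

The same encoding checks boundedness. A protocol fails to be $k$-bounded exactly when some $(k+1)$-run touches a link $k+1$ times. Use $k+1$ in place of $k$, omit (T3), (T4), (V1) and (V4), and call a type bad if it has $k+1$ steps. The construction above applies unchanged.

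As an illustration, take the Floodsub model. First delete the types that fit no admissible view at one of their ends. Let $D$ consist of the remaining marked types whose child finishes `fresh`. The other end cannot finish `done`, since it would have sent a copy, or `pending`, by (V1). It is thus a $\mathit{Must}$ relay that finishes `fresh`, and is itself the child of a link in $D$ with an earlier tree event. Placing $D$ on top, with earlier tree events higher, gives a rank. No view with a bad final state survives its deletion. With the environment rules removed, Proposition 1 gives our model's version of the static refinement proposed in [1].

### 4.3 Checking Ranks

A *vector addition system with states* (VASS) is a finite automaton that increments and decrements nonnegative counters. With *nested zero tests*, the counters are ordered, and a transition may require the first $j$ of them to be zero. Reinhardt [8] proved reachability in this model decidable. We use the result of Guttenberg, Czerwiński and Lasota that it is decidable in Ackermannian time [7, Corollary VI.5].

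**Lemma 6.** *For the types and views of Section 4.2, whether a candidate is a rank for $H$ reduces to at most $|H|$ reachability questions for VASS with nested zero tests, each of elementary size.*

*Proof.* The *word* of a view lists its events in time order, recording for each event its type, the sign of its end, and its position in the type. A finite automaton can check admissibility from this word. It remembers the role, the peer state, the current block and epoch, and finitely many flags for (V1), (V3) and (V4).

Fix $h\in D$. We construct a system that searches for an $H$-balanced view with an end $(\tau,\sigma_h)$ of type $h$ and no link greater than $\tau$. It generates the word of the view and runs the automaton on it. Its control records how many events of $\tau$ have been generated.

When it starts any other link $\tau'$, the system chooses a type in $H$, a sign and an *annotation*. The annotation says, for each event of $\tau'$, how many events of $\tau$ precede it. Since the two links have disjoint times, this determines whether $\tau'\preceq\tau$. Only annotations for which this holds are allowed.

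For each signed, annotated type $h'$ and each $0<i<|h'|$, an *open-link counter* counts the links that have generated exactly $i$ events. Generating an event starts a link, advances it to the next counter, or finishes it. This is allowed only when the annotation agrees with the progress of $\tau$. The view is complete when $\tau$ is finished, the automaton accepts, and all open-link counters are zero. Links in the same counter are interchangeable, so the complete computations produce exactly the required admissible views, up to taking copies.

To check balance, the system then generates any number of further admissible views over $H$, one after another, without a distinguished link. It tests all open-link counters for zero after each view. Two additional counters per type count the positive and negative ends in all generated views, including the first. At the end, these counters are decremented in pairs, and all counters must reach zero.

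Every zero test concerns the same set of counters, so the tests are nested. The candidate is a rank exactly when the search fails for every $h\in D$. ∎

*Proof of the upper bound in Theorem 2.* For each origin role, run the deletion procedure of Theorem 4, using Lemma 6, and then apply Lemma 5. Do this first for boundedness and then for correctness.

Candidates can be enumerated as finite tables indexed by two types and the relative order of their times. Totality and transitivity are checked on the finitely many relative orders of two and three links. The number and size of all reachability questions are elementary in the input, so the running time is Ackermannian. ∎

### 4.4 Lower Bounds

Both reductions use one construction. Start with a $k_0$-bounded protocol $P_0$ having only protocol link rules. Specify a set of *happy* pairs of a relay state and a link state, at which no rule is enabled.

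Form $P$ by adding relay states `alarm` and `done`, and a bit on each link, initially clear. The rules of $P_0$ ignore this bit. A relay in a state of $P_0$ may enter `alarm` by a step on any link where it is unhappy or where the bit is set. From `alarm`, a sweep sets all its bits and leads to `done`. Let $\mathit{Seen}$ consist of `done` and the origin states, and put $\mathit{Must}=\mathit{May}=Q$ and $\mathit{Stable}=L$.

The protocol $P$ is static and $(k_0+4)$-bounded. It has two further properties.

- **(A)** If $P$ is incorrect, then $P_0$ has a run after which some component of the overlay minus the origin consists of relays that are happy on all their links.
- **(B)** If $P_0$ has a run on a connected overlay after which all relays are happy on all links and the origin has no enabled rule, then $P$ is incorrect.

For (A), consider a relay that is not `done` in a quiescent configuration. It is happy on all its links and none of its bits is set, so no neighboring relay is `done`. This propagates through its component. Deleting the added steps gives the run of $P_0$. For (B), the same run is quiescent in $P$ and leaves every relay outside $\mathit{Seen}$.

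*Proof of hardness in Theorem 2.* VASS reachability is Ackermann-hard [9, 10]. We may assume that each transition increments or decrements one counter by one, that the source and target counters are zero, and that the target state has no outgoing transition.

A relay of $P_0$ is either a *hub*, which starts in the source state of the VASS, or a passive leaf. The origin has no rules. Link states record which end is the hub, so $\mathit{Init}$ ensures that every link has exactly one hub end. Each link starts as `new`.

A hub increments counter $i$ by changing a link from `new` to $i$. It decrements the counter by changing a link from $i$ to `used`. Leaves are always happy. A hub is happy if it is in the target state and the link is `new` or `used`. Thus $k_0=2$.

Every component of the overlay minus the origin contains a hub. By (A), incorrectness of $P$ implies reachability. Conversely, a VASS run can be simulated at the center of a sufficiently large star, and (B) applies. The class Ackermann is closed under complement, so correctness is hard as well. ∎

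*Proof of Theorem 3.* We reduce from Post's correspondence problem, which is undecidable [11]. Given pairs $(u_i,v_i)$ of nonempty words, it asks whether $u_{i_1}\cdots u_{i_r}=v_{i_1}\cdots v_{i_r}$ for some nonempty sequence of indices.

There are two *sorts* of symbol, indices and letters. Let $\mathcal A$ be a finite automaton that reads symbols tagged with pass 1 or pass 2. It accepts the words consisting of
$$i_1u_{i_1}\cdots i_ru_{i_r}\ \text{ in pass 1,}\qquad\text{followed by}\qquad j_1v_{j_1}\cdots j_sv_{j_s}\ \text{ in pass 2,}$$
where $r,s\ge1$. It also remembers which sorts have occurred in each pass.

Each relay starts with an arbitrary symbol. The origin's only step puts a *token*, holding the initial state of $\mathcal A$, on one link. Each relay executes the following program first for $p=1$ and then for $p=2$.

1. Take the token from a link, and feed the relay's symbol, tagged $p$, to $\mathcal A$.
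2. If this is the first symbol of its sort in pass $p$, create the *baton* for that sort and pass. Otherwise take that baton from a link.
3. Optionally put the baton on a link.
4. Put the token on a link. If $\mathcal A$ accepts, the token may be destroyed instead.

Each put or take is a link step, and internal actions are merged into the preceding step. An object is taken at the end opposite to the one that put it. A link can carry the token at most three times. It can carry one baton in pass 1, and one in pass 2 only if it carried one in the same direction in pass 1. Thus $k_0=10$. A relay is happy on a link if it has finished both passes and the link does not hold the token.

Suppose that $P$ is incorrect, and take the component given by (A). Each of its relays was visited once in each pass. The token cannot pass through the origin, so it visited no other relay. It was destroyed, so $\mathcal A$ accepted.

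For each sort and pass there is only one baton. Consecutively visited relays of that sort therefore handed it directly from one to the next. In pass 2, a relay can hand it only to its successor from pass 1. Both passes visit all relays of the component, so they visit those of each sort in the same order. Hence the two index sequences agree and the two letter sequences agree, which gives a solution.

Conversely, given a solution, take the complete graph on the origin, one relay for each index occurrence, and one for each letter of the common word. Perform the two passes, moving the batons between consecutive relays of each sort. The token crosses a link at most once within each pass and once between the passes. The latter move goes from a letter to an index, so it joins distinct relays. All relays finish happy, and (B) applies. ∎

## 5 Related Work

Our specification, commitment map and Floodsub model are adapted from Kumar and Manolios [1]. Their proof is mechanized and allows unlimited subscription changes. Ours concerns a class of protocols and constrains the recipients, but bounds the changes per peer during the life of a message. Kumar et al. [12] analyze Gossipsub's scoring function, which shares state between messages and is outside our class.

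For broadcast networks on arbitrary fixed graphs, Delzanno, Sangnier and Zavattaro [4] proved that reaching an error state is undecidable, and recovered decidability by bounding simple paths. Arbitrary reconfiguration also restores decidability [13], but permits any transmission to be lost. Guillou, Sangnier and Sznajder [5] bound the alternations between sending and receiving. They prove coverability decidable for two phases and undecidable for six. Other results restrict the topology to pipelines, rings or trees [14, 15]. Our bound applies to each link, so a peer may alternate without limit, and our property constrains all peers of the final configuration. We know of no earlier decision procedure for this combination over all finite graphs.

Theorem 4 has two close predecessors. Fraca and Haddad [16] characterize continuous Petri net reachability by a linear equation together with forward and backward firing conditions. Our separation of balance from order, and the deletion procedure, follow that pattern. Bojańczyk [17] decides whether a two-way alternating automaton accepts a finite graph. This addresses well-foundedness in finite structures, but without counting neighbors.

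Linear equations and continuous reachability over ordered data were decided by Hofman and Lasota [18] and by Blondin, Flügel, Lasota and Pérez [19]. Their tokens carry one ordered datum, and there are finitely many transitions. Ghosh, Hofman and Lasota [20] treat tuples of unordered data, again with finitely many variables up to symmetry. Our links carry tuples of ordered times, and there are infinitely many views up to symmetry, since degrees are unbounded. In return, the ends of a view have disjoint times, which is what Step 6 uses.

The use of Pestov's theorem to obtain invariant solutions follows Klin, Kopczyński, Ochremiak and Toruńczyk [21]. Lemma 5 uses graph coverings, as in Angluin's study of anonymous networks [22], and two-phase locking [23].

## 6 Conclusions and Future Work

For anonymous finite-state pubsub protocols with independent messages, bounded link traffic and a uniform origin, delivery over all finite topic-connected overlays is decidable. Every correct protocol in this class has a proof by finitely many ranks. Each rank is a statement about the history of one peer, under a counting hypothesis. Allowing the origin to choose one neighbor destroys decidability.

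We have not implemented the procedure or mechanized the proofs. Given the worst-case complexity, a practical next step is to search for small ranks and check them in ACL2s. It remains open which forms of shared state between messages, peer scoring in particular, can be added while keeping the problem decidable.
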